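# Learning Stochastic Reward Machines under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic reward machines describe rewards that are noisy and depend on the history of an episode. The algorithm of Corazza, Gavran, and Neider infers them in the limit if the noise is bounded, its dispersion is known, and distributions with different means are separated. We remove all three conditions and add an optimal rate. Our algorithm has no parameters and converges to a minimal machine with the true reward distributions, whatever these are. Suppose the target has $n$ states and $q$ labels. Under any exploration strategy and with probability $1-\delta$, the algorithm's predictions err by more than $\alpha$ in only $O(\alpha^{-2}(qn\log n+\log\log(1/\alpha)+\log(1/\delta)))$ episodes, for all $\alpha$ at once. Each term is necessary. We also obtain optimal bounds for heavy-tailed means and characterize the tail conditions under which a machine that is minimal in expectation can be identified.

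## 1 Introduction

In many reinforcement learning (RL) tasks, the reward for an action depends on what happened earlier in the episode. A reward machine [2] records the relevant part of this history in a finite automaton. When the machine is unknown, the agent can infer it from experience while learning a policy [3].

Corazza, Gavran, and Neider [1] extended this approach to noisy rewards. They introduced *stochastic reward machines* (SRMs) and an inference algorithm, SRMI. Their main theorem states that, under $\epsilon$-greedy exploration, SRMI converges to a machine with the correct expected rewards.

That theorem restricts the noise in three ways. Every reward distribution must be bounded. The agent must know the largest half-width $\epsilon_c$ of their supports. Finally, two distributions that fit into a common interval of length $2\epsilon_c$ must have the same mean (Assumption 1 of [1]). Gaussian noise is thus excluded, and so are two distributions on $[0,1]$ with full support and different means. The proof also uses episodes whose length is exponential in the size of the environment, and it gives no bound on how often the hypothesis is wrong.

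We show that none of these restrictions is needed. Our algorithm maintains a small machine, which converges to the target, and corrects its predictions while it is unreliable. The corrections come from letting all candidate automata bet against each other on the next reward. They do not require any trajectory to be repeated.

In summary, we

1. prove convergence for arbitrary reward distributions, with a counterexample bound that is independent of the environment, the episode length, and the exploration strategy (Theorem 1),
2. show that this bound is optimal (Theorem 2),
3. give optimal bounds for predicting heavy-tailed means (Theorem 3), and
4. determine when the smallest machine with the correct means can be identified (Theorem 4).

Our results concern the amount of data needed. The algorithms are not computationally efficient.

### 1.1 Related Work

SRMI builds on the noise-free algorithm of Xu et al. [3]. Dohmen et al. [4] learn machines with probabilistic transitions and finitely many reward values in the limit. More recently, Krug and Neider [5] infer machines with symbolic guards from exact rewards, and Parac et al. [6] treat noise in the labels. The regret bounds of [7,8] assume that the machine is given. The PAC bounds of Ronca and De Giacomo [9] allow an unknown automaton, but assume finitely many reward values and depend on a distinguishability parameter.

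Counting counterexamples follows the mistake-bound model [10], which Ben-David, Pál, and Shalev-Shwartz [11] extended to noisy labels. For bounded rewards, exponential weighting [13] controls the cumulative squared error of predicted means. The work closest to our technique is that of Wu, Grama, and Szpankowski [12]. They aggregate pairwise tests and obtain sharp mistake bounds for a finite class of classifiers under a given noise model. We share their idea of pairwise comparison. In our setting the distributions are themselves the unknown, nonparametric targets, and predictions are fixed for a whole episode.

Our tests between distributions are of Scheffé–Yatracos type [14], and we combine accuracies in the manner of Lepski [15]. Asking for all accuracies at once is the uniform-PAC criterion of Dann, Lattimore, and Brunskill [16].

Dembo and Peres [17] showed that one can decide whether a mean is zero, with finitely many errors, under a moment of order greater than one but not under a first moment alone. Theorem 4 locates the boundary between these cases.

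## 2 Preliminaries

Let $P$ be a nonempty finite set of propositions, $\Sigma=2^P$ the set of labels, and $q=|\Sigma|$. A *word* is a nonempty finite sequence of labels.

**Definition 1.** A **labeled Markov decision process** (MDP) $\mathcal M$ has $|\mathcal M|<\infty$ states, an initial state, finitely many actions, transition probabilities $p(s,a,s')$, and a label $L(s,a,s')\in\Sigma$ for each transition. A word is **attainable** if it labels a path from the initial state whose transitions have positive probability.

**Definition 2.** A **structure** $K$ consists of states $\{1,\dots,n\}$, with initial state $1$, and a deterministic transition function over $\Sigma$. A **stochastic reward machine** $\mathcal A$ is a structure with a cumulative distribution function (CDF) on $\mathbb R$ attached to each transition $(v,\ell)$. We write $\mathcal A[w]$ for the CDF on the last transition taken when reading $w$.

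An ordinary reward machine has real numbers in place of CDFs. There are $n^{qn}$ structures with $n$ states. We enumerate all structures in order of size.

The environment SRM is $\mathcal T$. It has structure $K^*$ and $n$ states, and we put
$$\kappa=qn\ln(2n).$$
The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed.

Learning proceeds in episodes $t=1,2,\dots$. Before episode $t$, the learner announces a hypothesis. The episode then produces a word $\lambda_t$, one label at a time. After each prefix $w$, the learner receives a reward whose conditional distribution, given everything so far, is $\mathcal T[w]$. An *exploration* is any rule for producing labels and ending episodes. It may depend on the entire past, including the hypothesis.

**Definition 3.** An exploration is **sufficient** if the labels come from an $\epsilon$-greedy agent in a labeled MDP $\mathcal M$, with $\epsilon>0$, and the episode lengths either equal a constant $m\ge 2|\mathcal M|n-1$ or follow a fixed schedule tending to infinity.

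The first option includes the lengths $m\ge 2^{|\mathcal M|+1}(n+1)-1$ used in [1]. The second requires no knowledge of $\mathcal M$ or $n$.

## 3 Equivalence and counterexamples

Consider a two-state SRM that alternates between the uniform distributions on $[0,1]$ and $[0.1,0.2]$, a pair excluded in [1]. Every reward is within $\epsilon_c=1/2$ of $1/2$. A one-state machine is therefore consistent with all traces, and SRMI never needs a second state. The two distributions are nevertheless far apart in the Kolmogorov distance
$$\|F-G\|=\sup_x|F(x)-G(x)|.$$
We use this distance because it is meaningful without any moment assumption.

**Definition 4.** Two SRMs are **equivalent in distribution** if their outputs agree on all attainable words, and **equivalent in expectation** if the means of these outputs agree. A sequence of machines **converges** if its structure is eventually constant and each output converges (in $\|\cdot\|$, for CDFs).

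As in the proofs of [1], only attainable words are compared, since no others can be observed. It is enough to compare short ones, by a classical theorem of Moore [19].

**Lemma 1.** If two machines with at most $n$ states each, and outputs in any set, agree on all attainable words of length at most $2|\mathcal M|n-1$, then they agree on all attainable words.

Under unbounded noise, a single reward need not contradict any hypothesis. We therefore define counterexamples by comparison with the true distributions.

**Definition 5.** Episode $t$ is an **$\alpha$-counterexample** to a hypothesis $\mathcal H_t$ if $\|\mathcal H_t[w]-\mathcal T[w]\|>\alpha$ for some prefix $w$ of $\lambda_t$.

The learner is not told which episodes are counterexamples.

## 4 Inferring SRMs

Section 4.1 gives a simple algorithm that converges. Section 4.2 adds the corrections that bound the number of counterexamples. All proofs are in the appendix.

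Both parts use the following estimator. Given $N\ge1$ rewards, their *dyadic estimate* is the empirical CDF of the first $2^j$ of them, where $j=\lfloor\log_2N\rfloor$. With no rewards, it is the point mass at $0$. For a structure $K$, let $\widehat K_t$ be the SRM that outputs, on each transition of $K$, the dyadic estimate of the rewards received on that transition before episode $t$.

### 4.1 Baseline algorithm

The baseline uses a statistical compatibility test, as is common in grammatical inference [18]. Before episode $t$ it performs three steps.

1. For each word $w$ seen as a prefix of an earlier episode, compute the dyadic estimate $F_w$ of the rewards received at $w$. If it uses $2^j$ rewards, give it the radius
$$\rho(w)=\sqrt{(|w|\ln(2q)+j)/2^j}.$$
2. Say that $w$ and $w'$ *conflict* if $\|F_w-F_{w'}\|>\rho(w)+\rho(w')$.
3. Find the first structure $K$ in which no two conflicting words have the same last transition, and set $\mathcal B_t=\widehat K_t$.

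A prefix tree satisfies the condition in step 3, so the search terminates.

The weakness of the baseline is that a conflict appears only after individual words have been seen repeatedly. In a stochastic environment this can take exponentially many episodes, and all of them may be counterexamples.

### 4.2 Inference by pairwise bets

We first describe a general procedure. There are countably many *experts* $E$, with initial wealth $\pi(E)>0$ and $\sum_E\pi(E)\le1$. Finitely many are *active* in each episode. On the basis of earlier episodes, an active expert either abstains on a word or makes a *claim*, which is a set of forecasts with a specified center. We require two properties.

- **Intersection.** Finitely many pairwise intersecting claims have a common element.
- **Payoffs.** For disjoint claims $I,J$ there is a function $g_{I,J}:\mathbb R\to[-\frac12,\frac12]$, with $g_{J,I}=-g_{I,J}$.

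> **Algorithm 1: one episode of betting.** All choices follow fixed rules.
>
> 1. Mark the entire wealth of every active expert as *free*.
> 2. For each successive prefix $w$, before its reward is revealed:
>    - While two experts with positive free wealth make disjoint claims at $w$, record a *bet* between them. Its stake is the smaller of their free wealths, and is subtracted from both.
>    - Forecast a common element of the claims made by experts that still have free wealth. If there are none, forecast a default value.
> 3. After the episode, settle the bets. If a bet between claims $I,J$ was followed by reward $r$, transfer the stake times $g_{I,J}(r)$ from the holder of $J$ to the holder of $I$.

Wealth stays positive and its total is conserved. Forecasts do not depend on the rewards of the current episode. Each bet exhausts the free wealth of an expert, so only finitely many free-wealth vectors can arise within an episode. Consequently, if the claims are computed by finite machines, the forecasts are computed by a finite machine that can be announced before the episode.

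#### Forecasting at one accuracy

For each level $k\ge0$, put $a=a_k=2^{-k}$ and run a separate copy of Algorithm 1. The experts are the structures. A structure $K$ with $n'$ states has initial wealth $\pi(K)=2^{-n'}(n')^{-qn'}$ and is active from episode $n'$ on. At $w$ it claims the set of CDFs within $2a$ of $\widehat K_t[w]$.

If finitely many centers are pairwise within $4a$, the average of their pointwise maximum and minimum is a CDF within $2a$ of each. This gives the intersection property.

Disjoint claims have centers $F,F'$ with $\|F-F'\|>4a$. These are step functions. Let $x$ be the leftmost maximizer of $|F-F'|$, and give the holder of $F$ the payoff
$$g(r)=\frac a4\,\operatorname{sgn}\bigl(F(x)-F'(x)\bigr)\left(\mathbf 1\{r\le x\}-\frac{F(x)+F'(x)}2\right).\tag{1}$$
We denote the resulting SRM by $\mathcal G_{k,t}$.

#### Correcting the baseline hypothesis

Episode $s$ is a *level-$k$ disagreement* if $\|\mathcal B_s[w]-\mathcal G_{k,s}[w]\|>4a_k$ for some prefix $w$ of $\lambda_s$. Let $D_k(t)$ count these episodes before $t$. The absolute constant $C_0$ below is fixed in Appendix A.1.

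> **Algorithm 2: the hypothesis for episode $t$.**
>
> 1. Compute $\mathcal B_t$.
> 2. Let $k_t$ be the largest $k$ with $D_k(t)>C_04^k\ln(k+2)$, or $-1$ if there is none.
> 3. To define $\mathcal H_t[w]$, start with $F=\mathcal B_t[w]$. For $k=k_t,k_t-1,\dots,0$, replace $F$ by the pointwise median of
> $$\mathcal G_{k,t}[w]-4a_k,\qquad F,\qquad \mathcal G_{k,t}[w]+4a_k.$$

Since $D_k(t)<t$, only finitely many levels have to be computed. Each replacement preserves monotonicity, right-continuity, and the limits $0$ and $1$. Thus $\mathcal H_t$ is an SRM, although it may be much larger than $\mathcal B_t$.

#### Convergence to an optimal policy

**Theorem 1.** Let $\mathcal T$ have $n$ states and arbitrary output distributions. Algorithm 2, which is given only $\Sigma$, has the following properties.

**(a)** Fix any exploration and any $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\alpha\in(0,1)$, the total number of $\alpha$-counterexamples to $\mathcal H_1,\mathcal H_2,\dots$ is at most
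$$\frac{C}{\alpha^2}\left(qn\ln(2n)+\ln\ln\frac3\alpha+\ln\frac1\delta\right).$$

**(b)** Under sufficient exploration, $\mathcal B_t$ converges almost surely to an SRM that is equivalent in distribution to $\mathcal T$ and has the fewest states among such SRMs. If the outputs of $\mathcal T$ have finite means, then the output means of $\mathcal B_t$ converge to those of the limit, which is equivalent in expectation to $\mathcal T$.

**(c)** Under sufficient exploration, almost surely, $\mathcal H_t$ and $\mathcal B_t$ agree on every prefix of $\lambda_t$ for all but finitely many $t$.

Part (b) gives the conclusion of [1, Theorem 1] whenever the expectations in that conclusion exist. The idea behind (a) is that a forecast can leave the claim of $K^*$ only after $K^*$ has staked all its wealth. Apart from a controlled estimation error, these bets are favorable. Since wealth cannot exceed $1$, this cannot happen often.

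**Corollary 1.** Suppose the outputs have finite means, and fix a discount factor below $1$. Let the agent act $\epsilon$-greedily with respect to an optimal policy for the product of $\mathcal B_t$ and the empirical MDP, with episode lengths as in Definition 3. Almost surely, this policy is optimal for the true environment from some episode on.

For bounded noise, (a) also gives a rate for the means, with no separation assumption.

**Corollary 2.** Suppose each output is supported in an interval of length $2\epsilon_c$. Predict the mean at $w$ by clipping $\mathcal H_t[w]$ to within $2\epsilon_c$ of one of its medians and taking the expectation. For $0<\eta<2\epsilon_c$, the number of episodes containing an error above $\eta$ obeys the bound in (a) with $\alpha=\eta/(4\epsilon_c)$.

## 5 Further results

#### Optimality of the counterexample bound

**Theorem 2.** Let $n\ge8$ and $0<\delta\le1/8$. Consider a learner, possibly randomized and given $n$ and $\delta$. Suppose that for every exploration and every SRM with at most $n$ states and rewards in $\{0,1\}$, with probability at least $1-\delta$, it has at most $\Lambda(\alpha)$ $\alpha$-counterexamples for every $\alpha$. Then
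$$\Lambda(\alpha)\ge \frac{c\,(\kappa+\ln(1/\delta))}{\alpha^2}\quad(\alpha\le1/8),\qquad \limsup_{\alpha\to0}\frac{\alpha^2\Lambda(\alpha)}{\ln\ln(1/\alpha)}\ge c.$$

The hard instances are MDPs with a single action, so a better exploration strategy cannot avoid them.

#### Heavy-tailed means

For unbounded rewards, a small Kolmogorov distance does not control the mean. Algorithm 1 still applies, with intervals as claims. For a distribution $F$ with mean $\mu(F)$ and independent samples $X_i$, let
$$\omega_N(F)=\mathbb E\left|\frac{X_1+\dots+X_N}{N}-\mu(F)\right|.$$
This tends to zero for every integrable $F$.

**Theorem 3.** Suppose the outputs of $\mathcal T$ have finite means.

**(a)** For each $N\ge1$ there is a learner, given only $N$ and $\Sigma$, that announces ordinary reward machines $y_t$ with the following property. Under every exploration, with probability at least $1-\delta$, all but $CN(\kappa+\ln(1/\delta))$ episodes satisfy
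$$|y_t[w]-\mu(\mathcal T[w])|\le C\,\omega_N(\mathcal T[w])\quad\text{for every prefix $w$ of }\lambda_t.$$

**(b)** Suppose every output satisfies $\mathbb E|X-\mathbb EX|^\nu\le\epsilon_c^\nu$, for known $\epsilon_c$ and $\nu\in(1,2]$. For $0<\eta\le\epsilon_c/4$, a suitable $N$ gives accuracy $\eta$, with probability at least $1-\delta$, in all but
$$C_\nu(\epsilon_c/\eta)^{\nu/(\nu-1)}(\kappa+\ln(1/\delta))$$
episodes. For $n\ge8$ and $\delta\le1/8$, no learner can guarantee fewer than $c_\nu(\epsilon_c/\eta)^{\nu/(\nu-1)}\kappa$. The constants depend only on $\nu$.

The error in (a) depends only on the transition being predicted. Large noise on one transition does not reduce the accuracy on another.

#### Minimality in expectation

The limit in Theorem 1 may keep states apart that differ only in the shape of their noise. Whether they can be merged depends on the tails.

Call a nonempty family $\mathcal D$ of integrable distributions *solid* if it contains the law of $Y$ whenever $|Y|\le|X|+b$ for a constant $b$ and some $X$ with law in $\mathcal D$. The bounded, sub-Gaussian, finite-variance, and integrable distributions each form a solid family.

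**Theorem 4.** For a solid family $\mathcal D$, the following are equivalent.

1. Some learner, for every $\mathcal T$ with outputs in $\mathcal D$ and every sufficient exploration, converges almost surely to a machine with the fewest states among those equivalent in expectation to $\mathcal T$.
2. There is a nondecreasing unbounded function $\psi:[0,\infty)\to[1,\infty)$ such that $\mathbb E[|X|\psi(|X|)]<\infty$ for every $X$ with law in $\mathcal D$.

Taking $\psi(x)=\ln(e+x)$ gives one learner for all distributions with a moment of any order above one. This includes the setting of [1]. No $\psi$ works for all integrable distributions, so the limit in Theorem 1(b) cannot be required to be minimal in expectation.

## 6 Conclusion

Stochastic reward machines can be inferred without assumptions on their noise, with an optimal number of counterexamples. Our algorithms enumerate structures and are not intended as practical replacements for SRMI. Some computational cost is unavoidable under standard cryptographic assumptions, since a polynomial-time learner with a polynomial counterexample bound would learn finite automata in the PAC model [23]. It remains to find natural classes of machines for which the bets can be computed efficiently.

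## Appendix A: Proofs

We use the Dvoretzky–Kiefer–Wolfowitz inequality [24]. For the empirical CDF $F_N$ of $N$ independent samples from any $F$,
$$\Pr(\|F_N-F\|>x)\le2e^{-2Nx^2}.\tag{2}$$

Call a structure *correct* if any two words that can occur, and have the same last transition in it, have the same output in $\mathcal T$. The structure $K^*$ is always correct.

For a fixed correct structure, we may generate the rewards by drawing in advance an independent i.i.d. *stack* for each transition, and revealing its next entry at each visit. This leaves the law of the interaction unchanged (cf. [25, Section 4.6]). The same holds with one stack per word.

### A.1 Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Form the product of each machine with $\mathcal M$, with inputs $(a,s')$. In state $(s,v)$, if $p(s,a,s')>0$, the product reads $L(s,a,s')$, updates both components, and emits the machine's output. Otherwise it stays in place and emits a new symbol $\bot$.

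Moore's theorem [19] states that inequivalent machines with $n_1$ and $n_2$ states differ on an input of length at most $n_1+n_2-1$. Our two products emit $\bot$ at the same positions. Deleting these positions from a distinguishing input gives an attainable distinguishing word of length at most $2|\mathcal M|n-1$. ∎

#### Wealth of an expert

Let $b$ be a bet of expert $E$ at word $w$, with payoff $g_b$ to $E$. Its *share* $\theta_b$ is the stake divided by the wealth of $E$ at the start of the episode. Its *advantage* is
$$\operatorname{adv}(b)=\mathbb E_{r\sim\mathcal T[w]}\bigl[g_b(r)-2g_b(r)^2\bigr].$$
The shares of $E$ in an episode sum to at most $1$. They sum to exactly $1$ if some forecast in that episode lies outside the corresponding claim of $E$.

**Lemma 2.** For each expert $E$ and $u\ge0$, with probability at least $1-e^{-u}$, the bets of $E$ up to the end of any episode satisfy
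$$\sum_b\theta_b\operatorname{adv}(b)\le\ln(1/\pi(E))+u.$$

*Proof.* An episode multiplies the wealth of $E$ by $1+\sum_b\theta_bg_b$. By concavity, the logarithm of this factor is at least $\sum_b\theta_b\ln(1+g_b)$. Wealth never exceeds $1$, so over all completed episodes
$$\sum_b\theta_b\ln(1+g_b)\le\ln(1/\pi(E)).$$

For $|g|\le1/2$ we have $(1+g)^{-1}\le1-g+2g^2$. Hence the conditional expectation of $(1+g_b)^{-1}$ is at most $e^{-\operatorname{adv}(b)}$. The bets at one step are fixed before its reward, and their shares sum to at most $1$. Hölder's inequality therefore shows that
$$\exp\sum_b\theta_b\bigl(\operatorname{adv}(b)-\ln(1+g_b)\bigr),$$
updated after each reward, is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^u$ with probability at most $e^{-u}$. ∎

#### Estimation error of a correct structure

**Lemma 3.** Fix a correct structure $K$ with at most $n$ states and $a\in(0,1]$. Let $\Delta_t$ be the maximum of $\|\widehat K_t[w]-\mathcal T[w]\|$ over the prefixes of $\lambda_t$, and put
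$$Z=a\sum_t\Delta_t\mathbf 1\{\Delta_t>a\}.$$
For $u\ge0$, we have $Z\le C_1(qn+u)$ with probability at least $1-e^{-u}$. Moreover, at most $Z/a^2$ episodes have $\Delta_t>a$.

*Proof.* The last statement is immediate. For the first, charge episode $t$ to a pair $(\tau,N)$, where transition $\tau$ attains $\Delta_t$ and had $N$ rewards before the episode. The episode adds a reward to $\tau$, so no pair is charged twice.

Let $\xi_j$ be $2^{j/2}$ times the error of the empirical CDF of the first $2^j$ entries in the stack of $\tau$. Put $x_j=a2^{j/2}$. Exactly $2^j$ values of $N$ use this estimate. Thus $Z\le\sum_\tau Z_\tau$, where the variables
$$Z_\tau=a+\sum_{j\ge0}x_j\xi_j\mathbf 1\{\xi_j>x_j\}$$
are independent.

Set $h(x)=x^{-1/2}$ for $x<1$ and $h(x)=x/2$ for $x\ge1$. By (2), for $z\ge0$, the inequalities $\xi_j\le\sqrt z+h(x_j)$ all hold except with probability at most
$$2e^{-2z}\sum_je^{-2h(x_j)^2}\le Ce^{-2z}.$$
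The constant does not depend on $a$, because $(x_j)$ is geometric with ratio $\sqrt2$.

On this event, the terms with $x_j<1$ contribute at most $\sum_{x_j<1}(x_j\sqrt z+\sqrt{x_j})\le C(1+z)$. A nonzero term with $x_j\ge1$ has $x_j<\xi_j\le\sqrt z+x_j/2$, so $x_j,\xi_j\le2\sqrt z$. These terms contribute at most $Cz$, by summing the geometric series.

Hence $\Pr(Z_\tau>C(1+z))\le Ce^{-2z}$, and so $\mathbb E\exp(Z_\tau/C_1)\le e$ for a large enough absolute $C_1$. There are at most $qn$ transitions. Independence and Markov's inequality complete the proof. ∎

**Lemma 4.** For each $k$ and $u\ge0$, with probability at least $1-2e^{-u}$, there are at most $C_24^k(\kappa+u)$ episodes that are $3a_k$-counterexamples to $\mathcal G_{k,t}$.

*Proof.* Put $a=a_k$, and take $\Delta_t$ and $Z$ from Lemma 3 for $K^*$. In (1), the center of $K^*$ is more than $2a$ from the midpoint at $x$, and within $\Delta_t$ of the true CDF. Also $|g|\le a/4$. So each bet of $K^*$ in episode $t$ satisfies
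$$\operatorname{adv}(b)\ge\frac a4(2a-\Delta_t)-\frac{a^2}8\ge\frac{a^2}8-\frac a4\Delta_t\mathbf 1\{\Delta_t>a\}.$$
Let $f_t\le1$ be the total share of $K^*$ in episode $t$. Since $\ln(1/\pi(K^*))\le\kappa$, Lemma 2 gives
$$\sum_tf_t\le(8\kappa+8u+2Z)/a^2.$$
If $t\ge n$, $f_t<1$, and $\Delta_t\le a$, then every forecast in episode $t$ lies in the claim of $K^*$, and is within $3a$ of the truth. At most $n+(8\kappa+8u+3Z)/a^2$ episodes remain. Now apply Lemma 3. ∎

We fix $C_0=2(C_1+C_2)+1$.

#### Proof of Theorem 1

*Part (a).* Apply Lemma 4 to each level $j$ with $u_j=\ln(2(j+2)^2/\delta)$. All these bounds hold together with probability at least $1-\delta$.

Fix $k$, and consider an episode that is not a $3a_j$-counterexample to $\mathcal G_{j,t}$ for any $j\le k$. Along this episode, the replacement at a level $j\le k$ projects $F(x)$ onto an interval containing the true value. It therefore cannot increase the error. There are three cases.

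- If $k_t\ge k$, the error is at most $7a_k$ after the replacement at level $k$, and remains so.
- If $k_t<k$ and there is no level-$k$ disagreement, the error of $\mathcal B_t$ is at most $7a_k$, and so is that of $\mathcal H_t$.
- If $k_t<k$ and there is a level-$k$ disagreement, then $D_k(t)\le C_04^k\ln(k+2)$ and $D_k$ increases. This happens at most $C_04^k\ln(k+2)+1$ times.

The number of $7a_k$-counterexamples is thus at most
$$\sum_{j\le k}C_24^j(\kappa+u_j)+C_04^k\ln(k+2)+1\le C4^k\bigl(\kappa+\ln(k+2)+\ln(1/\delta)\bigr).$$
Given $\alpha$, take the least $k$ with $7a_k\le\alpha$. Then $2^k<14/\alpha$, and (a) follows.

*Part (b).* Let $\mathcal W$ be the set of attainable words of length at most $m$, or of all attainable words if the lengths tend to infinity. In every long enough episode, a fixed $w\in\mathcal W$ occurs as a prefix with conditional probability bounded away from zero. Almost surely, each therefore occurs infinitely often.

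Call $(w,j)$ *bad* if the estimate from the first $2^j$ rewards at $w$ differs from $\mathcal T[w]$ by more than its radius. By (2), this has probability at most $2e^{-2j}(2q)^{-2|w|}$, which is summable over all $w$ and $j$. Almost surely there are finitely many bad pairs, and from some episode on none is in use.

From then on, conflicting words have different true outputs, so every correct structure passes the test in step 3. An incorrect structure assigns the same last transition to two words of $\mathcal W$ with different true outputs. Their radii tend to zero, so they eventually conflict forever. Only finitely many structures precede the first correct one, $K_\infty$. Hence $\mathcal B_t$ has structure $K_\infty$ from some episode $t_0$ on. Note that $K_\infty$ is not random and has at most $n$ states.

A transition of $K_\infty$ that ends some $w\in\mathcal W$ is visited infinitely often. Its output converges to $\mathcal T[w]$ by the Glivenko–Cantelli theorem applied to its stack. If the mean exists, the output means converge by the strong law. All other outputs remain the point mass at $0$.

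The limit agrees with $\mathcal T$ on $\mathcal W$, and hence on all attainable words by Lemma 1. Every SRM equivalent in distribution to $\mathcal T$ has a correct structure, so the limit is minimal.

*Part (c).* A level-$k$ disagreement is a $3a_k$-counterexample to $\mathcal G_{k,t}$ or an $a_k$-counterexample to $\mathcal B_t$. By Lemma 4, and Lemma 3 for $K_\infty$, each $D_k(\infty)$ is almost surely finite. Now take $u=2\ln(k+2)$ in these lemmas and apply Borel–Cantelli. Almost surely, for all large $k$,
$$D_k(\infty)\le t_0+4^k\bigl(C_1qn+C_2\kappa+2(C_1+C_2)\ln(k+2)\bigr)\le C_04^k\ln(k+2).$$
So $k_t$ is bounded. The finitely many levels that are ever used have finitely many disagreements in total. After the last of them, no replacement changes $\mathcal B_t[w]$ on a prefix of $\lambda_t$. ∎

*Proof of Corollary 1.* Every reachable state–action pair is visited infinitely often, so its empirical transition probabilities converge and are supported on true transitions. By (b), the product eventually has a fixed state set, and its rewards and transitions converge on the part reachable in the true environment. Optimal discounted action values are continuous in these parameters. There are finitely many suboptimal actions, each with a positive gap, so eventually none of them is greedy. ∎

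*Proof of Corollary 2.* Let $H=\mathcal H_t[w]$ and $F=\mathcal T[w]$ satisfy $\|H-F\|\le\alpha<1/2$. A median $y$ of $H$ has $F(y)>0$ and $F(y-)<1$, so it lies in the supporting interval of $F$. Clipping to $[y-2\epsilon_c,y+2\epsilon_c]$ thus leaves $F$ unchanged. The two clipped means differ by at most the integral of $|H-F|$ over this interval, which is at most $4\epsilon_c\alpha$. ∎

### A.2 Proof of Theorem 2

#### Dependence on the machine

We store bits in the transition function, as in lower bounds on the VC dimension of automata [20]. Put $h=\lfloor n/2\rfloor$ and $b=\lfloor\log_2n\rfloor-2$, and fix labels $\ell_0\ne\ell_1$. The states are $v_1,\dots,v_h$, with $v_1$ initial, and the binary strings of length at most $b$. There are at most $n$ states.

- From $v_i$, label $\ell_0$ leads to $v_{\min(i+1,h)}$. Each other label leads to a hidden string of length $b$, chosen separately for each state and label.
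- From a nonempty string, $\ell_0$ deletes the first bit. Any other label outputs $F_y$, where $y$ is the first bit, and leads to the empty string.
- The empty string is absorbing. All unspecified outputs are $0$.

The words $\ell_0^{i-1}\ell\,\ell_0^{j-1}\ell_1$, with $1\le i\le h$, $\ell\ne\ell_0$, and $1\le j\le b$, read $d=h(q-1)b\ge c\kappa$ different hidden bits. Take a one-action MDP that emits one of these words uniformly at random, followed by copies of $\ell_0$. Choose the bits independently and uniformly.

Let $F_0,F_1$ be Bernoulli with parameters $\frac12\mp2\alpha$. They are $4\alpha$ apart, so an $\alpha$-accurate forecast determines the bit. For $\alpha\le1/8$, their Kullback–Leibler divergence is at most $(4\alpha)^2/(3/16)\le86\alpha^2$.

Let $t\le t_*=\lceil d/(172\alpha^2)\rceil$. Condition on the word drawn in episode $t$ and on all bits except the one it reads. The two possible laws of the earlier episodes have divergence at most $86\alpha^2(t-1)/d\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So episode $t$ is a counterexample with probability at least $1/4$.

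For some choice of bits, the expected number of counterexamples in the first $t_*$ episodes is therefore at least $t_*/4$. This number never exceeds $t_*$, so it is at least $t_*/8$ with probability at least $1/7>\delta$. Thus $\Lambda(\alpha)\ge\max(1,c\kappa/\alpha^2)$.

#### Dependence on the confidence

For the remaining bounds, use a two-state SRM with one Bernoulli reward at the first step and zeros afterwards. A majority vote over the first $t=2\lfloor\Lambda(\alpha)\rfloor+1$ forecasts distinguishes $F_0$ from $F_1$ with both error probabilities at most $\delta$.

The Bretagnolle–Huber inequality [25, Theorem 14.2] bounds the sum of these errors below by $\frac12e^{-\mathrm{KL}}$. So $2\delta\ge\frac12e^{-86\alpha^2t}$. Since $t\le3\Lambda(\alpha)$ and $\delta\le1/8$, we get $\Lambda(\alpha)\ge c\alpha^{-2}\ln(1/\delta)$.

#### The iterated logarithm

This term reflects a phenomenon found by Farrell [21]. Suppose the limit superior is below $1/1000$. Put
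$$\alpha_k=2^{-k},\qquad p_k=\tfrac12+5\alpha_k,\qquad t_k=\lfloor4^k\ln k/200\rfloor.$$
Then $t_k>2\Lambda(\alpha_k)$ for all $k$ from some $k_0\ge4$ on. Let $A_k$ be the event that more than half of the first $t_k$ forecasts are within $\alpha_k$ of Bernoulli$(p_k)$. The events $A_k'=A_k\setminus\bigcup_{k_0\le j<k}A_j$ are disjoint, and $A'_k$ depends on the first $t_k$ episodes.

For $j<k$ we have $|p_j-p_k|>2\alpha_j$. Under parameter $p_k$, the learner's guarantee therefore implies $A_k'$, so $\Pr_{p_k}(A_k')\ge1/2$. Over $t_k$ episodes, the divergence from parameter $1/2$ is at most $100\alpha_k^2t_k\le\frac12\ln k$. Data processing gives
$$\tfrac12\ln k\ge\tfrac12\ln\frac1{\Pr_{1/2}(A_k')}-\ln2.$$
Thus $\Pr_{1/2}(A_k')\ge1/(4k)$ for all $k\ge k_0$, which contradicts disjointness. ∎

### A.3 Proof of Theorem 3

Claims are now intervals $[z-s,z+s]$, which have the intersection property. For disjoint intervals with centers $z,z'$, the payoff to the first is
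$$g(r)=\frac14\operatorname{clip}\left(\frac{r-(z+z')/2}{N(z-z')}\right),$$
where $\operatorname{clip}$ projects onto $[-1,1]$. Exchanging $z$ and $z'$ changes its sign.

Call $[z-s,z+s]$ *good* for $F$ if $|z-\mu(F)|+s\le C_3\omega_N(F)$, and every bet against a disjoint interval has advantage at least $1/(32N)$ under $F$.

**Lemma 5.** Let $B=512N$. For a suitable absolute $C_3$, there is a rule that turns $2B$ independent samples from any integrable $F$ into an interval that is good with probability at least $1/2$.

*Proof.* As for the trimmed mean of [22], one half of the sample sets the clipping range. Let $R$ be the length of the smallest interval containing the first $B$ samples. Project the other $B$ samples onto this interval. Let $z$ be their mean and $\hat v$ their mean squared deviation from $z$. Put
$$\bar v=2\hat v+16R^2/B,\qquad s=8\sqrt{\bar v/N}.$$

Let $X\sim F$ be a fresh sample, $Y$ its projection, and $v$ the variance of $Y$. Until the last step of the proof, probabilities and moments of $X$ and $Y$ are conditional on the data. Each of the following holds with probability at least $7/8$ over the data.

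- $\Pr(X\ne Y)\le1/(32N)$. The expectation of the left side is at most $2/(B+1)$ by exchangeability, and Markov's inequality applies.
- $(z-\mathbb EY)^2\le8v/B$, by Chebyshev's inequality.
- The mean squared deviation of the projected samples from $\mathbb EY$ is at least $v-\sqrt{8R^2v/B}\ge3v/4-8R^2/B$. This is Chebyshev's inequality with $\mathbb E(Y-\mathbb EY)^4\le R^2v$.

Suppose all three hold. Then $\hat v\ge v/2-8R^2/B$, so $v\le\bar v$. Consequently,
$$|\mathbb EY-z|\le s/32,\qquad\mathbb E(Y-z)^2\le Ns^2/32.$$
The center $z'$ of a disjoint interval has $|z-z'|>s$. At $r=Y$, the argument of $\operatorname{clip}$ is
$$U=\frac1{2N}+\frac{Y-z}{N(z-z')},\qquad\text{so}\qquad\mathbb EU\ge\frac{15}{32N},\quad\mathbb EU^2\le\frac{10}{32N}.$$
We have $\operatorname{clip}(U)\ge U-U^2/4$ and $\operatorname{clip}(U)^2\le U^2$. Replacing $Y$ by $X$ changes $g-2g^2$ by at most $1/2$. The advantage is therefore at least
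$$\frac14\mathbb EU-\frac3{16}\mathbb EU^2-\frac12\Pr(X\ne Y)\ge\frac1{32N}.$$

It remains to bound $|z-\mu|+s$, where $\mu=\mu(F)$. Expectations are now unconditional. By Jensen's inequality, $\omega_j=\omega_j(F)$ is nonincreasing in $j$. The first-moment Marcinkiewicz–Zygmund inequality [26] gives, for $j\ge N$,
$$\mathbb E\Bigl(\sum_{i\le j}(X_i-\mu)^2\Bigr)^{1/2}\le C\,\mathbb E\Bigl|\sum_{i\le j}(X_i-\mu)\Bigr|\le Cj\omega_N.$$
In particular, the range $R_j$ of $j$ samples has expectation at most $Cj\omega_N$. Projection does not increase empirical variance, so also $\mathbb E\sqrt{\hat v}\le C\sqrt B\,\omega_N$. Hence $\mathbb Es\le C\omega_N$.

Next, $|X-Y|$ vanishes unless $X$ is the strict maximum or minimum among itself and the first $B$ samples, and it never exceeds their range. Exchangeability gives $\mathbb E|X-Y|\le2\mathbb ER_{B+1}/(B+1)\le C\omega_N$. Thus $\mathbb E|z-\mu|\le\omega_B+\mathbb E|X-Y|\le C\omega_N$.

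For large $C_3$, Markov's inequality gives $|z-\mu|+s\le C_3\omega_N$ with probability at least $7/8$. A union bound over the four events completes the proof. ∎

*Proof of Theorem 3(a).* An expert is a pair $(K,J)$, where $J$ assigns a positive integer to each transition of $K$. Its initial wealth is $\pi(K)2^{-|J|}$, where $|J|=\sum_\tau J(\tau)$. These amounts sum to $1$. The expert is active in episode $t$ if its initial wealth is at least $e^{-t}$.

Divide the rewards of each transition $\tau$ into consecutive blocks of size $2B$. On words ending with $\tau$, the expert abstains until block $J(\tau)$ has been completed in earlier episodes. Afterwards it claims the interval computed from that block. Let $y_t$ be the forecast of Algorithm 1.

For $K^*$, let $J^*(\tau)$ be the index of the first good block in the stack of $\tau$. These indices are independent, and $\Pr(J^*(\tau)>i)\le2^{-i}$ by Lemma 5. So $\mathbb Ee^{J^*(\tau)/4}\le e$, and $|J^*|\le4(qn+u)$ with probability at least $1-e^{-u}$.

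Since $J^*$ is random, we apply Lemma 2 to every $(K^*,J)$, with $u+|J|\ln2$ in place of $u$. With probability at least $1-e^{-u}$, all these bounds hold, including the one for $J^*$. Every bet of $(K^*,J^*)$ has advantage at least $1/(32N)$. This expert therefore

- stakes all its wealth in at most $32N(\kappa+2|J^*|+u)$ episodes,
- is inactive in at most $\kappa+|J^*|$ episodes, and
- abstains in at most $2B|J^*|$ episodes, since each of them supplies a reward it is waiting for.

In every other episode, all forecasts lie in its good intervals. Take $u=\ln(2/\delta)$. ∎

*Proof of Theorem 3(b).* The von Bahr–Esseen inequality [27] states that $\mathbb E|\sum_iY_i|^\nu\le2\sum_i\mathbb E|Y_i|^\nu$ for independent centered variables. It gives $\omega_N\le2\epsilon_cN^{-(\nu-1)/\nu}$, and the upper bound follows from (a).

For the lower bound, use the machine with $d$ hidden bits from A.2, and put $\zeta=(4\eta/\epsilon_c)^{\nu/(\nu-1)}$. Let $F_0,F_1$ take the values $\mp2\eta/\zeta$ with probability $\zeta$, and $0$ otherwise. Their means are $\mp2\eta$, and their centered $L^\nu$ norms are at most $4\eta\zeta^{1/\nu-1}=\epsilon_c$.

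In each of the first $t_*=\lceil d/(2\zeta)\rceil$ episodes, with probability at least $1/2$, the drawn word has never produced a nonzero reward. Its bit is then still uniform given the history, so the error exceeds $\eta$ with overall probability at least $1/4$. Conclude as in A.2. ∎

### A.4 Proof of Theorem 4

*(2) implies (1).* Modify the baseline as follows. Use a word $w$ only when its dyadic sample size $2^j$ satisfies $j\ge|w|$. Put $h=2^{j/4}$, and let $\hat\mu(w)$ be the mean of these samples clipped to $[-h,h]$. Give it the radius $2h\rho(w)+1/\psi(h)$, which tends to zero as $j\to\infty$. Two words conflict if their estimates differ by more than the sum of their radii. On each transition of the chosen structure, output $\hat\mu(w)$ for the first used word, in length-lexicographic order, that ends with it. If there is none, output $0$.

Unless $(w,j)$ is bad in the sense of A.1, $\hat\mu(w)$ is within $2h\rho(w)$ of the true clipped mean. The bias from clipping is at most
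$$\frac{\mathbb E[|X|\psi(|X|)\mathbf 1\{|X|>h\}]}{\psi(h)}.$$
Since $\mathcal T$ has finitely many outputs, this is at most $1/\psi(h)$ for all $j$ beyond a fixed value. As $|w|\le j$, almost surely only finitely many pairs $(w,j)$ have an error exceeding their radius. The proof of Theorem 1(b) now applies with means in place of CDFs, both in the definition of a correct structure and in Lemma 1.

*(1) implies (2).* Take an MDP with one state and one action, and episodes of length $3$. Let the SRM emit a reward $Y$ at the first step and zeros afterwards. Its smallest equivalent in expectation has one state exactly when $\mathbb EY=0$.

For a summable sequence $b=(b_j)_{j\ge1}$ with $\sum_j|b_j|2^{-j}\le1$, let $Q_b$ put mass $|b_j|2^{-j}$ at $\operatorname{sgn}(b_j)2^j$ and the remaining mass at $0$. Its mean is $\sum_jb_j$. Let $\mathcal P_i$ consist of those $Q_b$ with nonzero mean for which all $b_j$ are multiples of $2^{-i}$ and $b_j=0$ for $j>i$. This is a finite set of bounded laws, so it lies in $\mathcal D$.

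By (1), there is $t_i\ge i$ such that, for each law in $\mathcal P_i$, the hypothesis after $t_i$ episodes has more than one state with probability at least $3/4$. Choose integers $f(i)>i$ with $t_i2^{-f(i)}\le1/4$, and set
$$\psi(x)=1+\#\{i\ge1:2^{f(i)+1}\le x\}.$$

Suppose that $\mathbb E[|X|\psi(|X|)]=\infty$ for some $X$ with law in $\mathcal D$. Put $x_j=2^j\Pr(2^j\le|X|<2^{j+1})$. Since
$$\mathbb E[|X|\psi(|X|)]\le\mathbb E|X|+2\sum_i\sum_{j>f(i)}x_j,$$
the set $I=\{i:\sum_{j>f(i)}x_j>2^{-i}\}$ is infinite.

We construct $b$ in stages. At stage $i\in I$, the entries $b_1,\dots,b_i$ are multiples of $2^{-i}$ with sum $2^{-i}$. Start at some $i\in I$ with $\Pr(|X|\ge2^{f(i)})\le1/2$, taking $b_1=2^{-i}$ and the other entries zero.

To continue from stage $i$, set $b_j=0$ for $i<j\le f(i)$. For large enough $i'\in I$, the numbers $x_j$ with $f(i)<j\le i'$ sum to more than $2^{-i}$ even after each is rounded down to a multiple of $2^{-i'}$. For these indices we can therefore choose multiples $b_j\in[-x_j,0]$ of $2^{-i'}$ with sum $2^{-i'}-2^{-i}$. This completes stage $i'$.

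The resulting law $Q_b$ has mean zero. Its atom at $-2^j$ can be placed inside the event $2^j\le|X|<2^{j+1}$, and its atom at $2$ on the remaining space. This coupling has $|Y|\le|X|+2$, so $Q_b\in\mathcal D$.

At every stage $i$, truncating $b$ after $b_i$ gives a law in $\mathcal P_i$ within total variation distance $2^{-f(i)}$ of $Q_b$. Under $Q_b$, the hypothesis after $t_i$ episodes thus has more than one state with probability at least $3/4-t_i2^{-f(i)}\ge1/2$. This holds for infinitely many $i$, contradicting almost sure convergence to a one-state machine. ∎
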